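# Incremental Learning without Lasting Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental learner with bounded example memory (*Bem*) has two ways of preserving information indefinitely. It can keep an example forever, or it can code information into the syntax of its hypothesis. It is shown that, for infinite languages, *both can be given up at once*.

Every class of infinite languages that can be identified with $k$ stored examples can be identified with $29k+31$ stored examples, *none of which is kept forever*. Moreover, from some point on, the learner's hypothesis is a function of these examples alone. This holds in *every* hypothesis space in which the class can be identified in the limit, and hence in some Friedberg numbering.

Thus, on infinite languages, the bounded example memory hierarchy and the temporary example memory (*Tem*) hierarchy have the same union. This determines, up to a constant factor, the cost of temporary memory, which Jain, Lange, Moelius, and Zilles left open. For such languages, it also answers their question about hypothesis spaces without redundancy.

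*Key words:* Inductive inference, incremental learning, temporary memory, Friedberg numberings

---

A learner that reads an endless stream of data cannot keep all of it. In the bounded example memory (*Bem*) model of Lange and Zeugmann [LZ96], it keeps its latest hypothesis and at most $k$ examples of its choice. This limits the size of the memory, but not the age of its contents.

Jain, Lange, Moelius, and Zilles [JLMZ10] (see also [LMZ08]) asked whether unlimited age is needed. In their temporary example memory (*Tem*) model, every stored example must eventually be dropped. They proved that one permanent example can be worth more than any number of temporary ones. Their witness contains finite languages, however. For classes of infinite languages, they showed that two temporary examples can replace one permanent example, and that an *unbounded* temporary memory can replace any example memory. They left open whether a *bounded* temporary memory can replace $k\ge 2$ permanent examples [JLMZ10, Problem 27(b)].

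They also observed that dropping an example need not mean forgetting it, since the learner may hide it in a padded hypothesis. They therefore proposed studying both models in Friedberg numberings, where each language has just one name. For learners with no example memory, one-one hypothesis spaces are known to be restrictive [JMZ13]. Other work on limited memory includes [CJLZ99,CCJS07,KS20] and, recently, [KMSV26]. The last of these works with infinite languages and treats stored examples and past outputs as separate resources.

Our main result (Theorem 11) addresses both questions. For every class of infinite languages, $k$ permanent examples can be replaced by $O(k)$ temporary ones. The hypothesis space may be prescribed, as long as some learner with unlimited memory succeeds in it. Furthermore, after finitely many steps, the hypothesis tells the learner nothing that it could not compute from its stored examples. From then on, the learner's whole state is a bounded set of examples, each of which will be dropped. No indexability or enumerability assumption is made on the class.

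Our starting point is an idea from [JLMZ10, Lemma 25 and Theorem 26]: color the conjectured language, and let a new example of a suitable color stand for an old one. Two difficulties arise when several examples are stored.

First, the memory is an unordered set. An example stored for its color looks just like one stored for the simulated learner, and the text may imitate any small pattern of colors. We handle this with an error-correcting code, and by *withholding* the coding examples from the simulated learner until they are replaced.

Second, withheld examples must eventually be delivered, even if the current conjecture is wrong. So we need one coloring that takes every color on *every* infinite r.e. language. No computable coloring of single numbers does this. We use a coloring in which the color of an example depends on a second, larger example. We then show that a bounded memory can collect examples of prescribed colors from an arbitrary text, and can keep those colors readable whatever arrives later.

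## 1 Preliminaries

For unexplained notions from computability theory, see [Rog67].

$\mathbb N$ is the set of natural numbers, and $[a,b)=\{x\in\mathbb N\mid a\le x<b\}$. We let $\max\emptyset=-1$. We fix a computable pairing function with $\langle a,b\rangle\ge b$, and identify finite objects with their codes. $(W_p)_{p\in\mathbb N}$ is an acceptable numbering of the r.e. sets, and $W_p^s\subseteq[0,s)$ is the part of $W_p$ enumerated within $s$ steps.

A *language* is a subset of $\mathbb N$. The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers occurring in it. A *text* for $L$ is an infinite such sequence with content $L$. The first $n$ terms of a text $t$ are written $t[n]$.

A *hypothesis space* is a uniformly r.e. sequence $\mathcal H=(H_p)_{p\in\mathbb N}$. It is a *Friedberg numbering* iff it lists each r.e. set exactly once. When no hypothesis space is mentioned, $(W_p)_{p\in\mathbb N}$ is meant.

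**Definition 1 (Gold [Gol67])** A partial computable function $\mathbf N$ *LimTxt-identifies* $\mathcal L$ *in* $\mathcal H$ iff, for each $L\in\mathcal L$ and each text $t$ for $L$, there is a $p$ such that $H_p=L$ and $\mathbf N(t[n])=p$ for almost all $n$.

The following standard fact is our only use of the prescribed hypothesis space.

**Lemma 2** Suppose that $\mathcal L$ is *LimTxt*-identifiable in $\mathcal H$. Then there is a computable $g$ with $g(p,z)\le z$ such that, whenever $W_p\in\mathcal L$, the limit $\lim_z g(p,z)$ exists and is an $\mathcal H$-index of $W_p$.

*Proof.* Let $\mathbf N$ identify $\mathcal L$ in $\mathcal H$, and let $t_p$ be a text for $W_p$, computable uniformly in $p$. Let $g(p,z)=\mathbf N(t_p[n])$ for the largest $n\le z$ such that this computation halts within $z$ steps with a value at most $z$. Let $g(p,z)=0$ if there is no such $n$. For large $z$, the chosen $n$ lies beyond the point where $\mathbf N$ converges on $t_p$. □ (*Lemma 2*)

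## 2 Bounded, temporary, and self-contained memory

An *incremental learner* consists of a partial computable function $M$ and an initial conjecture $p_0$. On a text $(x_i)_{i\in\mathbb N}$, it produces conjectures $p_i$ and finite memories $X_i\subseteq\mathbb N$ by
$$X_0=\emptyset,\qquad (p_{i+1},X_{i+1})=M(p_i,X_i,x_i).$$

**Definition 3** Let $k\in\mathbb N$.

(a) (Lange and Zeugmann [LZ96]) The learner *$Bem_kTxt$-identifies* $\mathcal L$ *in* $\mathcal H$ iff (i) through (iii) hold on each text for each $L\in\mathcal L$.

- (i) Every pair $(p_i,X_i)$ is defined.
- (ii) The $p_i$ converge to an $\mathcal H$-index of $L$.
- (iii) $X_{i+1}\subseteq X_i\cup\{x_i\}$ and $|X_i|\le k$, for each $i$.

(b) (Jain, Lange, Moelius, and Zilles [JLMZ10]) The learner *$Tem_kTxt$-identifies* $\mathcal L$ *in* $\mathcal H$ iff (iv) holds as well.

- (iv) Each number is absent from $X_i$ for infinitely many $i$.

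(c) $Bem_kTxt$ and $Tem_kTxt$ are the collections of classes identifiable in these senses.

Condition (iv) is the strict form of the temporary memory requirement [JLMZ10, Definition 13 and Proposition 14]. The case $k=0$ is iterative learning [Wie76]. The subscript $*$ indicates that the bound on $|X_i|$ is dropped.

The closest earlier results are the following.

**Theorem 4 (Jain, Lange, Moelius, and Zilles [JLMZ10])**

(a) $Bem_1Txt\not\subseteq Tem_*Txt$.

(b) Each class of infinite languages in $Bem_*Txt$ is in $Tem_*Txt$.

(c) Each class of infinite languages in $Bem_1Txt$ is in $Tem_2Txt$.

(d) For each $k\ge1$, some class of infinite languages is in $Tem_{k+1}Txt-Bem_kTxt$.

A *Tem*-learner may still use its final conjecture as a permanent store. The next definition excludes this.

**Definition 5** An incremental learner has *self-contained memory* on $\mathcal L$ iff there is a partial computable function $d$ such that, on each text for each $L\in\mathcal L$, $p_i=d(X_i)$ for almost all $i$.

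Intuitively, such a learner eventually has no need to read its previous conjecture, since its next move is $M(d(X_i),X_i,x_i)$. As in a sample compression scheme [FW95], the conjecture is reconstructed from a few examples. Finitely many exceptional steps must be allowed, for the following reason.

**Proposition 6** Some class of infinite languages in $Bem_0Txt$ is not identified by any learner with bounded example memory whose conjecture is *always* a function of its memory.

*Proof.* Take the languages that consist of all odd numbers and finitely many even numbers. An iterative learner can record the even numbers in its conjecture.

Now consider a learner that stores at most $m$ examples and whose memory always determines its conjecture. Fix a set $E$ of $m+1$ even numbers. After reading a subset of $E$ in increasing order, the learner holds a *proper* subset of $E$. So two different subsets lead to the same memory and the same conjecture. Continuing both inputs with the odd numbers makes the learner fail on one of them. □ (*Proposition 6*)

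## 3 Writing messages with examples

This section provides the tools for writing a message with boundedly many elements of an unknown infinite r.e. language.

For arbitrary infinite sets, this would be impossible. Suppose that a message is assigned to each set of at most $m$ numbers. By Ramsey's theorem, there is an infinite set on whose subsets at most $m+1$ of the messages $0,\dots,m+1$ occur. However, Ramsey's theorem fails effectively, as shown by Specker [Spe71] and Jockusch [Joc72]. The next lemma is a movable marker construction in that tradition.

**Lemma 7** There is a computable sequence $(P_z)_{z\in\mathbb N}$ satisfying (a) through (c) below. Each $P_z$ is a partition of $[0,z)$ into intervals, called *blocks*, and each block has a *color* in $\mathbb N$.

(a) $P_{z+1}$ consists of an initial segment of the blocks of $P_z$, with unchanged colors, followed by one new block.

(b) Each number lies in blocks of only finitely many colors.

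(c) Call a block *final* iff it belongs to almost all $P_z$. For each infinite r.e. set $L$ and each color $u$, infinitely many final blocks of color $u$ meet $L$.

*Proof.* Let $(e_i,u_i)_{i\in\mathbb N}$ be a computable list in which each pair of numbers occurs infinitely often. The blocks of $P_z$ occupy positions $0,1,\dots$ from the left, and the block in position $i$ has color $u_i$. Let $P_0=\emptyset$.

The block $[b,b')$ in position $i$ of $P_z$ *requires attention* iff $W_{e_i}^{z+1}$ meets $[b,z+1)$ but not $[b,b')$. If some block requires attention, form $P_{z+1}$ by merging the leftmost such block with all later blocks and with $z$. Otherwise, append the block $\{z\}$.

Part (a) is immediate. A number $x$ can only lie in positions $0,\dots,x$, which gives (b).

Suppose that the positions below $i$ are filled and never change again. Then position $i$ becomes filled. It changes at most once more, because a block that results from receiving attention does not require attention while it survives. By induction, each position eventually holds a final block. If $W_{e_i}$ is infinite, the final block in position $i$ meets $W_{e_i}$, since otherwise it would eventually receive attention. This gives (c). □ (*Lemma 7*)

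By part (a), a block $[b,y)$ first appears in $P_y$, and never returns once it has been merged. Hence, for $y\le z$,
$$\text{the blocks of }P_z\text{ contained in }[0,y)\text{ form an initial segment of }P_y.\tag{1}$$

The *cone* of $t$ is $U_t=\{z\ge t\mid P_t\subseteq P_z\}$. It is a finite or infinite interval with least element $t$. By (1),
$$\text{if }[b,t)\in P_z,\text{ then }z\in U_b\text{ and }z\in U_t.\tag{2}$$
In particular, if $[b,t)$ is final, then $U_t$ contains every number from $t$ on.

A *cell* is a cone, or a block of some $P_z$.

**Lemma 8** (a) Each cell $T$ is contained in $U_{\min T}$.

(b) Any two cells are nested or disjoint.

(c) A cell contained in $[0,z)$ lies within a single block of $P_z$.

*Proof.* (a) This is trivial for cones. For a block $[b,z)$, we have $z\in U_b$ by (2), and $U_b$ is an interval.

(b) For two blocks, the assertion holds because blocks are merged but never split. If $t\le t'$ and $U_t$ meets $U_{t'}$, then $t'\in U_t$, and so $U_{t'}\subseteq U_t$.

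Finally, let a block $[b,z)$ meet $U_t$. If $t\le b$, then $[b,z)\subseteq U_b\subseteq U_t$. If $b<t<z$, then no block of $P_z$ ends at $t$. Thus $z\notin U_t$, and $U_t\subseteq[b,z)$.

(c) Otherwise, the cell contains $t-1$ and $t$ for some block $[b,t)$ of $P_z$. It then meets $U_t$ without being contained in it. By (b), it contains $U_t$. By (2), it therefore contains $z$, a contradiction. □ (*Lemma 8*)

Let $S$ be finite, and fix a threshold $K\ge2$. A *cluster* of $S$ is a nonempty set $S\cap T$, where $T$ is a cell. By Lemma 8(b), clusters are nested or disjoint. A cluster is *heavy* iff it has at least $K$ elements. It is *minimal heavy* iff it is heavy and properly contains no heavy cluster.

Next, we select one representative of each color. Let
$$\operatorname{sel}_z^u(S)=\max(S\cap B),$$
where $B$ is the leftmost block of $P_z$ that has color $u$ and meets $S$. If there is no such block, the selection is undefined. We abbreviate $\operatorname{sel}_{\max S}^u(S)$ to $\operatorname{sel}^u(S)$, which is undefined for empty $S$.

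**Lemma 9** (a) The clusters of $S$ can be computed from $S$.

(b) A minimal heavy cluster has at most $2K-2$ elements.

(c) If defined, $\operatorname{sel}_z^u(S\cup\{x\})$ is $x$ or $\operatorname{sel}_z^u(S)$.

(d) If defined, $\operatorname{sel}^u(S\cup\{x\})$ is $x$, $\max S$, or $\operatorname{sel}^u(S)$.

(e) Let $T$ be a cell, let $t=\min T$, and let $z\in T$. Then $\operatorname{sel}_t^u(S)$ is defined iff $\operatorname{sel}_z^u(S)$ is defined and less than $t$. In that case, the two are equal.

(f) Deleting elements other than $\operatorname{sel}_z^u(S)$ does not change this selection, and an undefined selection stays undefined. Deleting elements outside a minimal heavy cluster leaves it a minimal heavy cluster.

*Proof.* (a) Membership in cones is decidable. A block $[b,z)$ with $z>\max S$ has the same intersection with $S$ as $U_b$. So it suffices to inspect the cones $U_t$ and the blocks $[b,t)$ with $t\le\max S$.

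(b) Let $G=S\cap T$ be minimal heavy. Let $B=[b,t)$ be the block of $P_{\max G}$ that contains $\min G$. By (2), $\max G\in U_t$. The cell $T$ meets both $B$ and $U_t$ and is contained in neither, so it contains both. Hence $G$ is the disjoint union of the clusters $S\cap B$ and $S\cap U_t$. Neither of these is heavy.

(c) This is immediate from the definition.

(d) The case $S=\emptyset$ is trivial, and the case $x\le\max S$ follows from (c). So let $z=\max S<x$, and let $B$ be the block of $P_x$ containing $z$. No block of $P_x$ to the right of $B$ meets $S\cup\{x\}$. By (1), the blocks to its left form an initial segment of $P_z$. A selection made among these equals $\operatorname{sel}^u(S)$, and a selection made in $B$ equals $z$.

(e) By Lemma 8(a), $P_t$ is an initial segment of $P_z$.

(f) The first assertion is immediate. For the second, let $G=S\cap T$ be minimal heavy, and let $G\subseteq S'\subseteq S$. Suppose that a cell $T'$ cuts out of $S'$ a nonempty proper subset of $G$. Then $T'\subseteq T$ by Lemma 8(b). So $S'\cap T'=S\cap T'$, which is not heavy. □ (*Lemma 9*)

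The last tool is a form of Gilbert's bound [Gil52].

**Lemma 10** For each $r\ge1$, there are $8^r$ subsets of $\{1,\dots,16r\}$, each of size $8r$, such that $|C-C'|>r$ for any two distinct such sets $C,C'$.

*Proof.* A Hamming ball of radius $r$ in $\{0,1\}^{8r}$ has at most $(8e)^r<32^r$ elements. So greedy choice yields $8^r$ words at pairwise distance greater than $r$. Take their graphs, as subsets of $\{1,\dots,8r\}\times\{0,1\}$. □ (*Lemma 10*)

## 4 Learning classes of *infinite* languages without lasting memory

We now prove the main result.

**Theorem 11** Let $k\in\mathbb N$, and let $\mathcal L\in Bem_kTxt$ be a class of infinite languages. Let $\mathcal H$ be any hypothesis space in which $\mathcal L$ is *LimTxt*-identifiable. Then some learner $Tem_{29k+31}Txt$-identifies $\mathcal L$ in $\mathcal H$ and has self-contained memory on $\mathcal L$.

*Proof.* Let $(M,p_0)$ $Bem_kTxt$-identify $\mathcal L$. We construct a learner $M'$ that runs $M$ on a rearrangement of the input.

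Intuitively, $M'$ maintains a *plan*. The plan records the conjecture of $M$ and the long-lived examples of $M$. It is written in the colors of some stored examples, the *certificate*. A heavy cluster, the *clock*, determines the partition in which these colors are read. Meanwhile, $M'$ collects examples for the next certificate. When it has enough of them, it chooses which ones to keep, and this choice adds one instruction to the plan.

Let
$$r=k+1,\qquad n=16r,\qquad K=k+3.$$
Fix a computable list $(D_i)_{i\in\mathbb N}$ of the $k$-element subsets of $\mathbb N$, and a computable list $(y_i)_{i\in\mathbb N}$ of $\mathbb N$. In both lists, each item is to occur infinitely often.

**Plans.** An *instruction* is a pair $a=(j,F)$, where $j\le k$, and either $F=\bot$ or $F\subseteq\{1,\dots,2k+1\}$. It is *renewing* iff $F\ne\bot$. There are $(k+1)(2^{2k+1}+1)\le8^r$ instructions. Assign to them distinct sets $C_a\subseteq\{1,\dots,n\}$ from Lemma 10.

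A *root* is a tuple $(p,A,R,j)$, where $A,R\subseteq\mathbb N$, $|A|\le|R|\le k$, and $j\le k$. A *plan* $w$ is a root followed by finitely many instructions. Let $|w|$ be the number of its instructions, and let $e(w)$ be the number of its renewing instructions. Define $p(w)$, $A(w)$, $R(w)$, and a prefix $\rho(w)$ of $w$ as follows.

- If $w$ is a root, the first three values are its first three entries, and $\rho(w)=w$.
- If $w=v\cdot(j,\bot)$, all four values are those of $v$.
- If $w=v\cdot(j,F)$ with $F\neq\bot$, then $p(w)=p(v)$, $R(w)=D_{|v|}$, and $\rho(w)=w$. The set $A(w)$ consists of those elements of $A(v)\cup D_{|v|}\cup\{y_{e(v)}\}$ whose ranks, in increasing order, lie in $F$.

The *colors of $w$* are the numbers $\langle w,i\rangle$ with $1\le i\le n+k$. Those with $i\le n$ are its *signal colors*, and the others are its *reserve colors*.

**Configurations.** A *configuration* consists of a plan $w$, the sequence $\tau$ fed to $M$ so far, and a finite set $Q$ of *waiting* examples. Let $(p,X)$ be the conjecture and memory of $M$ after $\tau$. Write $A=A(w)$ and $R=R(w)$.

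The *proxy* of the $i$-th smallest element of $A$ is the $i$-th smallest element of $R$. The *core* consists of $X-A$ together with the proxies of the elements of $X\cap A$. The memory of $M'$ will be
$$S=Q\cup\text{core}.$$

The *top* consists of the $K$ largest elements of $S$, or all of $S$ if $|S|<K$. The *watched colors* are the signal colors of $w$ and the reserve colors of $\rho(w)$. The *watched elements* are the defined values $\operatorname{sel}^u(S)$ for watched colors $u$. The *current color* of a number below $\max S$ is the color of its block in $P_{\max S}$.

A configuration is *valid* iff (V1) through (V4) hold.

- (V1) The numbers read so far are exactly those in $content(\tau)\cup Q$. The top consists of the $K$ largest of them, or all of them if there are fewer.
- (V2) $A\cup R\subseteq content(\tau)$, $\ |A|\le|R|\le k$, $\ X\cap R\subseteq A$, and $Q\cap(X\cup A\cup R)=\emptyset$.
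- (V3) If $w$ is a root, $Q$ consists of the top and the watched elements. If $w=v\cdot a$, then $Q$ is the union of the following four sets, which may overlap:
  - the top;
  - the set of watched elements;
  - a minimal heavy cluster $G$ of $S$, called the *clock*;
  - the *certificate* $\{\operatorname{sel}_{\min G}^{\langle v,i\rangle}(S)\mid i\in C_a\}$, where all of these selections are defined.
- (V4) $p=p(w)$.

By (V2), the core is disjoint from $Q$. Initially, $w=(p_0,\emptyset,\emptyset,0)$, and $\tau$ and $Q$ are empty. This configuration is valid.

*Claim 1.* In a valid configuration, (a) through (c) hold.

(a) $|S|\le29k+31$.

(b) If $w$ is not a root, then $G$ and $w$ can be computed from $S$ alone.

(c) $Q$, $p$, and $X$ can be computed from $w$ and $S$.

*Proof of Claim.* (a) The core has at most $k$ elements, and the top has at most $k+3$. At most $17k+16$ elements are watched. The clock has at most $2k+4$ elements by Lemma 9(b), and the certificate has $8k+8$.

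(b) Let $w=v\cdot a$. We first show that $G$ is the leftmost minimal heavy cluster. Any other minimal heavy cluster is disjoint from $G$. Suppose that one of them, $S\cap T'$, lies to the left of $G$. Since $T'$ is an interval, $T'\subseteq[0,\min G)$.

By Lemma 8(c), $T'$ lies within one block of $P_{\min G}$ and within one block of $P_{\max S}$. A selection is always the largest element of $S$ in its block. So $T'$ contains at most one certificate element and at most one watched element. It contains no element of the clock. It contains no element of the top either, because $|G|\ge K$. Counting the core, we get $|S\cap T'|\le k+2<K$, a contradiction. Hence $G$ can be computed, by Lemma 9(a).

Now color the elements of $S$ below $\min G$ according to $P_{\min G}$. Each of them is a certificate element, a watched element, or a core element. By (1), a watched element receives its current color, unless its block in $P_{\max S}$ contains $\min G$. This exception concerns at most one watched element. So, apart from at most $k+1=r$ elements, every element colored in this way has a watched color or a color $\langle v,i\rangle$ with $i\in C_a$.

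For a plan $v'$, let $I(v')$ be the set of $i\in\{1,\dots,n\}$ such that $\langle v',i\rangle$ occurs among these colors. Then
$$C_a\subseteq I(v),\qquad |I(v)-C_a|\le r,\qquad |I(v')|\le r\ \text{ for }v'\notin\{v,w\}.$$
Thus $v$ is the shortest plan with $|I(v)|>r$. By Lemma 10, $a$ is the only instruction whose set is contained in $I(v)$.

(c) Part (b) and (V3) yield $Q$, and the core is $S-Q$. By (V2), the core elements outside $R$ form $X-A$, and those in $R$ are the proxies of $X\cap A$. Finally, $p=p(w)$. □ (*Claim 1*)

**Updates.** To *release* $y\in Q$ is to remove $y$ from $Q$ and append it to $\tau$, updating $(p,X)$ and the core accordingly. Several elements are released in increasing order.

A release preserves (V2). Indeed, the new $X$ is contained in $X\cup\{y\}$, and $y\notin A\cup R$. For the same reason, the new core is contained in the old core together with $y$. So a release never enlarges $S$.

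Figure 1 describes how a configuration is updated on input $x$. All notation there refers to the current values.

---

If $x=\#$ or $x\in S\cup A\cup R$, change nothing. Otherwise, perform the following steps.

1. **Insert.** Add $x$ to $Q$, and recompute the top and the watched elements. If $w$ is not a root, replace $G$ by the leftmost minimal heavy cluster of the enlarged $S$ that is contained in $G\cup\{x\}$, and recompute the certificate. Release the waiting elements that belong to none of these sets.

2. **Advance.** Perform this step only if the top is a heavy cluster and, for each $i\in\{1,\dots,n\}$, the element $c_i=\operatorname{sel}^{\langle w,i\rangle}(S)$ is defined and lies outside the top.

   (a) Release the waiting elements that are neither watched nor in the top.

   (b) Test whether the watched elements of reserve colors form the set $D_{|w|}$ and lie outside the top. If not, let $F=\bot$. If so, *renew*: release these elements, and then set
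   $$R:=D_{|w|},\qquad A:=X\cap\bigl(A(w)\cup D_{|w|}\cup\{y_{e(w)}\}\bigr).$$
   Recompute the core using the new $A$ and $R$. Let $F$ be the set of ranks of the elements of $A$ in $A(w)\cup D_{|w|}\cup\{y_{e(w)}\}$.

   (c) Choose the least $j\le k$ such that no core element has, as its current color, a color of $w\cdot(j,F)$. Let $a=(j,F)$.

   (d) Release the $c_i$ with $i\notin C_a$. Set $w:=w\cdot a$, and take the top as the new clock.

3. **Restart.** Perform this step only if $p\ne p(w)$. Release all waiting elements outside the top. Then choose the least $j\le k$ such that no core element has, as its current color, a color of the root $(p,A,R,j)$. Let $w$ be this root.

Fig. 1. The update of a configuration on input $x$.

---

For the rest of the proof, fix $L\in\mathcal L$ and a text for $L$. Every finite sequence of elements of $L$ begins some text for $L$. Hence all computations of $M$ required by Figure 1 halt.

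*Claim 2.* An update of a valid configuration is well defined and yields a valid configuration. The new memory is contained in $S\cup\{x\}$.

*Proof of Claim.* Assume that $x$ is not ignored. Let $S$ and $Q$ be the sets before the update, and let $S^+=S\cup\{x\}$. Since $X\subseteq S\cup A$, we have $x\notin X$. So adding $x$ to $Q$ preserves (V2).

*Step 1.* The top of $S^+$ is contained in $Q\cup\{x\}$. By Lemma 9(d), so are its watched elements.

Suppose that $w=v\cdot a$. Let $G=S\cap T$ be the old clock, and let $t=\min T$. The cluster $S^+\cap T$ is heavy and is contained in $G\cup\{x\}$. So the new clock $G^+$ exists. The clusters $G^+$ and $S^+\cap T$ intersect, and hence are nested. By minimality, $G^+\subseteq T$.

Let $u=\langle v,i\rangle$ with $i\in C_a$. The old certificate element for $u$ is an element of $S$ below $\min G$, and hence below $t$. By Lemma 9(e), it equals $\operatorname{sel}_t^u(S)$. Thus $\operatorname{sel}_t^u(S^+)$ is defined, and, again by Lemma 9(e), it equals $\operatorname{sel}_{\min G^+}^u(S^+)$. By Lemma 9(c), this is $x$ or the old certificate element.

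So every element that has to be waiting lies in $Q\cup\{x\}$, and exactly these elements are kept waiting. By Lemma 9(f), the releases do not change the sets described in (V3). Therefore (V3) holds after Step 1.

*Step 2.* Consider a renewal. The new $A$ is a subset of $X$, so it has at most $k=|R|$ elements. It contains $X\cap R$. All elements of the new $R$ have just been released. Hence (V2) holds for the new $A$ and $R$.

The new $A$ also contains every element of the old $A$ that is still in $X$. So the new core consists of elements of the previous core and elements of $D_{|w|}$. All of these belong to $S^+$. Whether or not a renewal occurs, $A$ and $R$ now have the values prescribed by the new plan.

In (c), each core element excludes at most one value of $j$. So one of the $k+1$ values is available.

After (d), the top is a cluster of exactly $K$ elements, and so is minimal heavy. Let $T$ be a cell that cuts it out. Each $c_i$ lies below $\min T$, and both the least and the largest element of the top lie in $T$. By Lemma 9(e) and (f), the $c_i$ with $i\in C_a$ are exactly the certificate required for the new plan.

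Outside the top, no stored element has a color of the new plan as its current color. For the core considered in (c), this holds by the choice of $j$. The other stored elements outside the top have colors of earlier plans. So any selection for a newly watched color lies in the top. If $F=\bot$, the selections for the reserve colors remain waiting and unchanged. Therefore (V3) holds after Step 2.

*Step 3.* As before, a suitable $j$ exists. Afterwards, $Q$ is the top, and every watched element lies in the top. So (V3) holds. Whether or not this step is performed, (V4) holds at the end.

Throughout, the memory stays within $S^+$ and keeps the top of $S^+$. A number leaves $Q$ only by entering $\tau$. So (V1) holds as well. □ (*Claim 2*)

**The learner $M'$.** A valid configuration is represented by the memory $S$ and the conjecture
$$q=\begin{cases}\langle w,\,1+\max S\rangle,&\text{if }w\text{ is a root};\\ g\bigl(p(w),\max S\bigr),&\text{otherwise},\end{cases}\tag{3}$$
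where $g$ is from Lemma 2. In the first case $q>\max S$, and in the second case $q\le\max S$.

Given $q$, $S$, and $x$, the learner $M'$ can therefore tell which case applies. In the first case, it reads $w$ from $q$. In the second, it computes $w$ by Claim 1(b). It then recovers $Q$, $p$, and $X$, performs Figure 1, and outputs the representation of the result. This requires the state $(p,X)$, but not the sequence $\tau$.

By Claims 1 and 2, $M'$ satisfies conditions (i) and (iii) of Definition 3, with the bound $29k+31$. It remains to analyze its behavior in the limit.

*Claim 3.* Suppose that, from some point on, no restart occurs and the color $u$ remains watched. Then $\operatorname{sel}^u(S)$ is eventually defined and constant.

*Proof of Claim.* From that point on, each update that inserts an $x$ retains both $\max(S\cup\{x\})$ and the selection $\operatorname{sel}^u(S\cup\{x\})$, if defined.

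The language $L$ is infinite and r.e. By Lemma 7(c), some final block $B=[b,t)$ of color $u$ meets $L$ and lies above all numbers read so far. Let $y=\max(L\cap B)$. Every $z\in L$ with $z>y$ satisfies $z\ge t$, and so $B\in P_z$.

The first occurrence of $y$ is not ignored. If a larger number has already been read, then $y$ and a larger number are present together when $y$ is inserted. Otherwise, $y$ remains the maximum until a larger number is inserted. In either case, there is an insertion after which the selection lies in $B$ or in a block to its left.

All of these blocks are final. From then on, the selection stays defined. It can change only by moving to a block further left, or to a larger element of the same block. This happens finitely often. □ (*Claim 3*)

*Claim 4.* If there are finitely many restarts, then there are infinitely many renewals.

*Proof of Claim.* Suppose first that there are finitely many advances. Then the plan is eventually constant. By Claim 3, its $n$ signal selections become defined and constant. After that, choose a final block $[b,t)$ with $t$ above all numbers read so far. When the $K$-th distinct number that is at least $t$ has been inserted, the top equals $S\cap U_t$. It is a heavy cluster, and it contains no signal selection. So an advance occurs, a contradiction.

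Now suppose that there are finitely many renewals. Then $\rho(w)$ is eventually constant. By Claim 3, the $k$ reserve selections become defined and constant. They are distinct, because their colors are distinct. So they form a $k$-element set $D$, which eventually lies outside the top.

Each advance increases $|w|$ by one, and $D_i=D$ for infinitely many $i$. So the test in Step 2(b) succeeds again, a contradiction. □ (*Claim 4*)

*Claim 5.* If there are finitely many restarts, then each number $y$ is absent from $S$ infinitely often.

*Proof of Claim.* After the last restart, $e(w)$ increases by one at each renewal. By Claim 4, infinitely many renewals therefore start from a plan $w$ with $y_{e(w)}=y$. Moreover, $|w|$ and $|\rho(w)|$ tend to infinity.

After an update containing such a renewal,
$$S\subseteq\text{top}\cup\{c_1,\dots,c_n\}\cup R\cup(X-A).$$
By Step 2(b), $y\notin X-A$. If the renewal is late enough, then $y$ is not in the top, since $L$ is infinite. The $c_i$ have colors of $w$, and the elements of the new $R$ have colors of $\rho(w)$. By Lemma 7(b), $y$ has none of these colors if the renewal is late enough. Thus $y\notin S$. □ (*Claim 5*)

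*Claim 6.* The sequences $\tau$ converge to a text for $L$, and there are finitely many restarts.

*Proof of Claim.* Let $y\in L$. By (V1), $y$ enters $\tau$ provided that it is outside $Q$ at some time after it has been read. If there are finitely many restarts, this follows from Claim 5. If there are infinitely many, consider a restart that occurs after $y$ and $K$ larger numbers have been read. After that restart, $Q$ is the top, which excludes $y$.

So the limit of the sequences $\tau$ is a text for $L$, and $M$ converges on it. By (V4), a restart occurs only in an update during which $M$ changes its conjecture. Hence there are finitely many restarts. □ (*Claim 6*)

By Claims 5 and 6, $M'$ satisfies condition (iv) of Definition 3.

By Claims 4 and 6, from some point on the plan is not a root, and $p(w)$ is a fixed $p$ with $W_p=L$. By (3), the conjecture of $M'$ is then $g(p,\max S)$. Since $\max S$ tends to infinity, this converges to an $\mathcal H$-index of $L$. So condition (ii) holds.

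Finally, let $d(S)=g(p(w),\max S)$, where $w$ is computed from $S$ as in Claim 1(b). This function witnesses that $M'$ has self-contained memory. □ (*Theorem 11*)

By Theorem 4(a), the assumption that the languages are infinite cannot be dropped. By Theorem 4(d), the linear order of the bound is optimal. By Proposition 6, the finitely many steps in which the conjecture serves as a store cannot be avoided.

To apply the theorem to Friedberg numberings, we recall the following.

**Theorem 12 (Jain and Stephan [JS08])** Every *LimTxt*-identifiable class is *LimTxt*-identifiable in some Friedberg numbering.

**Corollary 13 (of Theorems 11 and 12)** For each class $\mathcal L$ of infinite languages, the following are equivalent.

(a) $\mathcal L\in Bem_kTxt$ for some $k$.

(b) $\mathcal L\in Tem_kTxt$ for some $k$.

(c) For some $k$, a learner with self-contained memory $Tem_kTxt$-identifies $\mathcal L$ in a Friedberg numbering.

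*Proof of Corollary.* Theorem 11 shows that (a) implies (b). Together with Theorem 12, it shows that (a) implies (c). Clearly, (b) implies (a). For (c) implies (a), translate the conjectures into $W$-indices by a one-one computable function, which the learner can invert. □ (*Corollary 13*)

The learner can also be confined to conjectures from the class itself.

**Corollary 14** Let $\mathcal L\in Bem_kTxt$ be a class of infinite languages, and let $\mathcal H$ be any hypothesis space, possibly one-one, with $\{H_p\mid p\in\mathbb N\}=\mathcal L$. Then a learner with self-contained memory $Tem_{29k+31}Txt$-identifies $\mathcal L$ in $\mathcal H$.

*Proof of Corollary.* By Theorem 11, it suffices to identify $\mathcal L$ in the limit in $\mathcal H$. The argument is standard. Let $\mathbf N$ be a total learner that *LimTxt*-identifies $\mathcal L$. A finite sequence over $L\cup\{\#\}$ is *stabilizing* for $L$ iff no extension over $L\cup\{\#\}$ changes the conjecture of $\mathbf N$. Each $L\in\mathcal L$ has such a sequence, and the conjecture on it is an index for $L$ [BB75,Ful90].

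Thus the least stabilizing sequence determines $L$ within $\mathcal L$. Being stabilizing is a Boolean combination of r.e. conditions. So this sequence can be computed in the limit from a $W$-index or an $\mathcal H$-index of $L$. From the final conjecture of $\mathbf N$, one therefore finds in the limit the least $\mathcal H$-index with the same least stabilizing sequence. □ (*Corollary 14*)

Theorem 11 answers [JLMZ10, Problem 27(b)] in the negative for every temporary memory size of at least $29k+31$. It does not decide the smaller sizes, or part (a) of that problem. We have not tried to optimize the constants.

**Problem 15** For $k\ge2$, what is the least $m$ such that every class of infinite languages in $Bem_kTxt$ belongs to $Tem_mTxt$?

## 5 Conclusion

For infinite languages, a learner with bounded example memory needs neither a permanent example nor a permanent record in its hypothesis. At the cost of a constant factor in memory size, everything it has to remember can eventually be passed on from old examples to new ones.

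This also limits what a choice of hypothesis space can do to prevent coding. Once a few more examples may be stored, removing redundancy from the hypotheses only moves the coding into the selection of examples. A model that excludes coding would have to constrain that selection too. One candidate, mentioned in [JLMZ10, footnote 5], is to let the environment decide when an example is dropped. Our learner relies on making that decision itself, and it would be interesting to know how much of Theorem 11 survives without it.
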